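# Independent Sets of Size $n^{1/2-\varepsilon}$ in 3-Uniform Hypergraphs with Independence Ratio 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a new way of rounding the Lasserre relaxations of Maximum Independent Set in 3-uniform hypergraphs. For every fixed $\varepsilon>0$, given an $n$-vertex hypergraph with an independent set of size $n/2$, we find one of size $\Omega(n^{1/2-\varepsilon})$ in randomized polynomial time. The algorithms of Chlamtac and of Chlamtac and Singh guarantee a small constant exponent at this density. For an independent set of size $\gamma n$, with $\gamma$ fixed, our exponent is arbitrarily close to $7\gamma-3$ when $3/7<\gamma\le 1/2$, and to $3\gamma-1$ when $1/2\le\gamma\le3/5$. It exceeds the exponent $6\gamma-3$ of Krivelevich, Nathaniel and Sudakov for every $\gamma\in[1/2,2/3)$. We also show that the second level of the hierarchy alone gives exponent $5/13-\varepsilon$ at $\gamma=1/2$, and a positive exponent for every fixed $\gamma>0$.

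## 1 Introduction

Hierarchies of semidefinite programs (SDPs) describe small sets of variables with increasing accuracy. The difficulty is to turn this local information into a better global solution. One of the first problems for which this was done is Maximum Independent Set in 3-uniform hypergraphs. The input is a family of triples (hyperedges) on $n$ vertices, and a vertex set is independent if it contains none of them. We are promised an independent set of size $\gamma n$, and must find as large an independent set as we can.

For fixed $\gamma>2/3$, deleting a maximal family of disjoint hyperedges leaves an independent set of linear size. For $1/2<\gamma\le 2/3$, Krivelevich, Nathaniel and Sudakov [11] used an SDP to obtain size $\tilde\Omega(n^{6\gamma-3})$. Their relaxation gives nothing at $\gamma=1/2$. Chlamtac [5] passed this point using the third level of the Lasserre hierarchy [12], obtaining size $\Omega(n^{\varepsilon_0})$ whenever $\gamma\ge 1/2-\varepsilon_0$, for some small constant $\varepsilon_0>0$. He observed that the rounding yields $\Omega(\sqrt n)$ vertices if $\gamma=1/2$ and the analysis of [11] is exactly tight on every hyperedge. Most of this gain is lost in his treatment of general SDP solutions. Chlamtac and Singh [6] then obtained size $n^{\Omega(\gamma^2)}$ for every $\gamma>0$, using $\Theta(1/\gamma^2)$ levels.

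We show that the square-root guarantee holds for all solutions, up to a factor $n^{\varepsilon}$. More generally, for fixed $\gamma\in(3/7,2/3)$ and $\varepsilon>0$, we find an independent set of size $\Omega(n^{f(\gamma)-\varepsilon})$ in randomized polynomial time, where

$$
f(\gamma)=\begin{cases}7\gamma-3, & 3/7<\gamma\le 1/2,\\ 3\gamma-1, & 1/2\le\gamma\le 3/5,\\ 4/(14-15\gamma), & 3/5\le\gamma\le 2/3.\end{cases}\tag{1}
$$

This uses $O_\gamma(1/\varepsilon)$ levels. With only two levels we obtain the exponent $(48\gamma-19)/13-\varepsilon$. The table compares the exponents, omitting $\varepsilon$.

| $\gamma$ | 0.49 | 0.50 | 0.55 | 0.60 |
|---|---|---|---|---|
| Krivelevich, Nathaniel and Sudakov | none | none | 0.3 | 0.6 |
| Two levels (Theorem 9) | 0.347 | 0.384 | 0.569 | 0.753 |
| Constantly many levels (Theorem 4) | 0.43 | 0.5 | 0.65 | 0.8 |

Two levels also give a positive exponent for every fixed $\gamma>0$, though asymptotically a smaller one than that of [6]. In the other direction, known lower bounds for random 3SAT show that at $\gamma=1/2$ the value of a constant-level relaxation cannot guarantee an exponent above $3/4$. We leave the gap between $1/2$ and $3/4$ open.

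Like [11] and [5], we use the Gaussian threshold rounding of Karger, Motwani and Sudan [9]. Our main new tool bounds the maximum of a Gaussian process indexed by the edges of a graph. We split the value at the maximizing edge into two parts. One is controlled by the joint entropy of the endpoints and the other by their mutual information. These two quantities sum to at most $2\ln n$, whatever the degrees of the graph are. Bounding a selected Gaussian by mutual information is due to Russo and Zou [14] (see also [16]), and a multiscale version appears in [1].

We combine this tool with conditioning, a standard operation in hierarchy rounding [3]. We condition on a vertex and keep the vertices whose marginals increase. Lovett [13] recently used such an iteration for independent sets in graphs.

The paper [5] also colors 3-colorable graphs with $O(n^{0.2072})$ colors. That bound has since been improved several times (see [2, 7]), and we do not address it here.

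Section 2 introduces the relaxations and proves the Gaussian bound. Section 3 gives the algorithm and its analysis, with one elementary inequality deferred to Appendix A. Section 4 treats the second level and the integrality gap.

## 2 SDP relaxations and preliminaries

### 2.1 The Lasserre relaxations of Independent Set

Let $H=(V,E)$ be a 3-uniform hypergraph. We work with polynomials in variables $x_i$, $i\in V$, reduced by $x_i^2=x_i$, and write $x_S=\prod_{i\in S}x_i$. A *level-$\ell$ solution* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2\ell$ such that

- $\tilde{\mathbb E}\,1=1$;
- $\tilde{\mathbb E}\,p^2\ge0$ whenever $\deg p\le\ell$;
- $\tilde{\mathbb E}\,x_S=0$ whenever $|S|\le 2\ell$ and $S$ contains a hyperedge.

We write $y_i=\tilde{\mathbb E}x_i$ and $y_{ij}=\tilde{\mathbb E}x_ix_j$. The $y_i$ are the *marginals*, and $\sum_i y_i$ is the *value*. An independent set gives a solution whose value is its size. There are vectors $[p]$, depending linearly on polynomials $p$ of degree at most $\ell$, with $[p]\cdot[q]=\tilde{\mathbb E}\,pq$.

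The relaxation can be solved in time $n^{O(\ell)}$. As is customary, we disregard numerical precision in solving SDPs and sampling Gaussians.

**Lemma 1.** *Let $\tilde{\mathbb E}$ be a level-$\ell$ solution, with $\ell\ge2$.*

1. *(Conditioning on $x_i=0$.) If $y_i<1$, there is a level-$(\ell-1)$ solution in which each vertex $j$ has marginal*
$$b_{ij}=\frac{y_j-y_{ij}}{1-y_i}.$$
2. *(Thinning.) If $y_i\ge\gamma>0$ for all $i\in U$, then $H[U]$ has a level-$\ell$ solution with all marginals equal to $\gamma$.*

*Proof.* For part 1, use $p\mapsto\tilde{\mathbb E}[(1-x_i)p]/(1-y_i)$ and note that $(1-x_i)p^2=((1-x_i)p)^2$. For part 2, give $x_S$ the value $\tilde{\mathbb E}x_S\prod_{i\in S}(\gamma/y_i)$. This is the average of the solutions obtained by replacing each $x_i$ by $0$ independently with probability $1-\gamma/y_i$. □

Marginals lie in $[0,1]$. Hence a solution of value at least $\gamma n$ has at least $\delta n$ marginals that are at least $\gamma-\delta$, for any $0<\delta<\gamma$.

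### 2.2 Gaussian vectors and mutual information

Throughout, $\zeta$ is a standard Gaussian vector. We use Gaussian concentration [4]: a 1-Lipschitz function of $\zeta$ exceeds its mean by more than $u>0$ with probability at most $e^{-u^2/2}$. We write $\mathrm{Ent}$ for Shannon entropy and $I$ for mutual information, with natural logarithms. The next lemma is a form of the inequality in [14, 16].

**Lemma 2.** *Let $X$ be a random variable with finitely many values, jointly distributed with $\zeta$, and let $h$ be vector-valued. Then*
$$\mathbb E[\zeta\cdot h(X)]\le\sqrt{2\,I(\zeta;X)\;\mathbb E\|h(X)\|^2}.$$

*Proof.* Let $\lambda>0$. If $\zeta$ and $X$ were independent, $\exp(\lambda\,\zeta\cdot h(X)-\lambda^2\|h(X)\|^2/2)$ would have mean 1. The variational formula for relative entropy therefore gives
$$\lambda\,\mathbb E[\zeta\cdot h(X)]-\tfrac{\lambda^2}{2}\,\mathbb E\|h(X)\|^2\le I(\zeta;X).$$
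Now optimize over $\lambda$. □

### 2.3 Gaussian maxima over the edges of a graph

Suppose each index $j$ carries two vectors $a_j,c_j$, and that $a_j\cdot c_k=0$ for all $j,k$. Put $r_j=a_j+c_j$ and

$$
\begin{aligned}
\Phi_1(j,k)&=\|c_j+c_k\|^2+\|a_j\|^2+\|a_k\|^2+\tfrac34\|a_j-a_k\|^2,\\
\Phi_2(j,k)&=\|c_j+c_k\|^2+\tfrac{14}{11}\left(\|a_j\|^2+\|a_k\|^2\right).
\end{aligned}\tag{2}
$$

**Lemma 3.** *Let $A,B$ be finite sets of indices, let $L\subseteq A\times B$ be nonempty, and let $m\in\{1,2\}$. If $\Phi_m(j,k)\le\Phi$ for all $(j,k)\in L$, then*
$$\mathbb E\max_{(j,k)\in L}\zeta\cdot(r_j+r_k)\le\sqrt{2\Phi\ln(4|A||B|)}.$$

*Proof.* Take a maximizing pair, swap its entries with probability $1/2$, and call the result $(J,K)$. Then $J$ and $K$ have the same law $\nu$, an equal mixture of a law on $A$ and a law on $B$. Hence
$$\mathrm{Ent}(J,K)+I(J;K)=2\,\mathrm{Ent}(\nu)\le\ln(4|A||B|).\tag{3}$$

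Define $(Ph)(k)=\mathbb E[h(J)\mid K=k]$. The law of $(J,K)$ is symmetric, so $P$ is self-adjoint on $L^2(\nu)$ with spectrum in $[-1,1]$. We let $P$ act coordinatewise on vector-valued functions, and write $\langle h,h'\rangle=\mathbb E[h(J)\cdot h'(J)]$. Then
$$\mathbb E\|h(J)\pm h(K)\|^2=2\langle h,(1\pm P)h\rangle.\tag{4}$$

Given $K$, draw $J'$ from the conditional law of $J$, independently of $(\zeta,J)$. By data processing,
$$I(\zeta;J')\le I(K;J')=I(J;K).$$
For any vector-valued $T$,
$$\mathbb E[\zeta\cdot T(J')]=\mathbb E[\zeta\cdot PT(K)]=\mathbb E[\zeta\cdot PT(J)],$$
where the second equality uses the random swap. With $h=r-\frac12PT$, the expected maximum therefore equals
$$\mathbb E[\zeta\cdot(h(J)+h(K))]+\mathbb E[\zeta\cdot T(J')].$$
Apply Lemma 2 to both terms, using $I(\zeta;(J,K))\le\mathrm{Ent}(J,K)$ for the first. By Cauchy–Schwarz, (3) and (4), the expected maximum is at most
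$$\sqrt{2Q\ln(4|A||B|)},\qquad Q=2\langle h,(1+P)h\rangle+\langle T,T\rangle.$$

It remains to choose $T$ so that $Q\le\Phi$. Let $q(\kappa)=2+\kappa^2(1+\kappa)$, which is at least 2 on $[-1,1]$, and take $T=2P(1+P)q(P)^{-1}r$. Then $h=2q(P)^{-1}r$, and
$$Q=\langle r,\phi(P)r\rangle=\langle c,\phi(P)c\rangle+\langle a,\phi(P)a\rangle,\qquad \phi(\kappa)=\frac{4(1+\kappa)}{q(\kappa)}.$$
The cross terms vanish because $a$ and $c$ take values in orthogonal subspaces. On $[-1,1]$ we have
$$\phi(\kappa)\le2(1+\kappa),\qquad \phi(\kappa)\le 2+\tfrac32(1-\kappa),\qquad \phi(\kappa)\le\tfrac{28}{11}.\tag{5}$$
The first bound follows from $q\ge2$. The second follows from
$$(7-3\kappa)q(\kappa)-8(1+\kappa)=(1-\kappa)^2(6-2\kappa-3\kappa^2)\ge0.$$
The third follows from
$$7q(\kappa)-11(1+\kappa)=7(1+\kappa)(\kappa-\tfrac12)^2+\left(7\kappa^2-\tfrac{23}4\kappa+\tfrac54\right),$$
since the last quadratic has negative discriminant.

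Apply the first bound in (5) to $c$, and either the second or the third to $a$. By (4), this gives $Q\le\mathbb E\,\Phi_m(J,K)\le\Phi$. □

## 3 Finding large independent sets

Extend the function $f$ of (1) by $f=1$ on $[2/3,1]$, and put $F=1/f$. Then $F$ is continuous and nonincreasing on $(3/7,1]$. Our main result is the following.

**Theorem 4.** *Fix $\gamma\in(3/7,2/3)$ and $\varepsilon\in(0,1)$. There is a level $\ell=O_\gamma(1/\varepsilon)$ such that every $n$-vertex 3-uniform hypergraph with a level-$\ell$ solution of value at least $\gamma n$ has an independent set of size $\Omega(n^{f(\gamma)-\varepsilon})$. A randomized algorithm finds such a set with high probability in time $n^{O(\ell)}$.*

**Corollary 5.** *Fix $0\le\xi<1/14$ and $\varepsilon>0$. Given a 3-uniform hypergraph with an independent set of size at least $(\frac12-\xi)n$, one can find an independent set of size $\Omega(n^{1/2-7\xi-\varepsilon})$ in randomized polynomial time.*

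We first describe the rounding step. From here to the end of Section 3.3, we fix $\gamma\in(0,2/3)$, a set $U$ of at most $n$ vertices, and a level-2 solution for $H[U]$ whose marginals all equal $\gamma$. Let $\sigma=\sqrt{\gamma(1-\gamma)}$, the length of each vector $[x_i-\gamma]$.

For a hyperedge $\{i,j,k\}$, put
$$p_i=\gamma-y_{ij}-y_{ik}=\tilde{\mathbb E}\big(x_i(1-x_j-x_k)\big)^2\ge0,$$
and define $p_j,p_k$ symmetrically. For a true distribution, $p_i$ is the probability that $i$ is the only chosen vertex of the hyperedge. The *apex* of the hyperedge is a vertex for which this quantity is largest, with ties broken in a fixed way.

> **Apex-Round**$(U,\tilde{\mathbb E},D)$
>
> 1. Let $t=\sqrt{2\ln D}+(\ln n)^{1/4}$, and draw $\zeta$.
> 2. Select every $i\in U$ with $\sigma t\le\zeta\cdot[x_i-\gamma]\le\sigma(t+1)$.
> 3. Delete the apex of every hyperedge whose three vertices were selected. Return the remaining selected vertices.

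The output is always independent.

### 3.1 Overview of the analysis

This subsection is informal. Take $\gamma=1/2$ and aim for an independent set of size $s=\sqrt n$.

The analysis of [11] amounts to a union bound over the up to $n^2$ hyperedges through a vertex $i$. If $p_i=p_j=p_k=0$, then $x_k$ is determined by $x_i$ and $x_j$, so only $n$ of these events are distinct. This is Chlamtac's square-root case [5].

Now suppose that $p_i=p_j=p_k=d>0$ on every hyperedge. Lemma 3 shows that if the hyperedges at $i$ involve $N$ vertices, then the rounding can keep a fraction $N^{-(1+6d)/2}$ of $U$. However, those $N$ vertices have marginal $\frac12+d$ after conditioning on $x_i=0$. If
$$N\ge s^{F(1/2+d)}=s^{2/(1+6d)},$$
we can pass to them and apply the theorem at the higher density. Otherwise the two factors $1+6d$ cancel, and the rounding keeps at least $n/s=s$ vertices.

### 3.2 The geometry of a hyperedge

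Fix $i\in U$. For $j\in U\setminus\{i\}$, let $b_{ij}=(\gamma-y_{ij})/(1-\gamma)$ as in Lemma 1, and define
$$c_j=\big[x_i(x_j-y_{ij}/\gamma)\big],\qquad a_j=\big[(1-x_i)(x_j-b_{ij})\big],\qquad r_j=a_j+c_j.$$
Since $x_i(1-x_i)=0$, every $a_j$ is orthogonal to every $c_k$. All these vectors are orthogonal to $[1]$ and $[x_i]$. Expanding the definitions gives
$$[x_j-\gamma]=\left(1-\frac{b_{ij}}{\gamma}\right)[x_i-\gamma]+r_j.\tag{6}$$
This is an orthogonal decomposition, so $|1-b_{ij}/\gamma|\le1$ and $\|r_j\|\le\sigma\le\frac12$.

Let $e=\{i,j,k\}$ have apex $i$, and name the other two vertices so that $b_{ij}\le b_{ik}$. Put
$$b_0=\frac{\gamma}{2(1-\gamma)},\qquad b=\frac{b_{ij}+b_{ik}}2,\qquad d=\frac{3b_{ij}+b_{ik}}4-b_0,\qquad \mu=\frac{3}{2b_0(1-b_0)}.$$
Let $\Phi_e=\min\{\Phi_1(j,k),\Phi_2(j,k)\}$, and define the *loss* $\Lambda_e$ by
$$\Phi_e=\frac{2\sigma^2b^2}{\gamma^2}\,(2-3\gamma)\,\Lambda_e.\tag{7}$$

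**Lemma 6.** *We have $b_{ij}\ge b_0$ and $\Lambda_e\le\min\{16/13,\ 1+\mu d\}$.*

*Proof.* From $p_i+p_j-p_k=\gamma-2y_{ij}$ and its counterpart for $y_{ik}$,
$$b_{ij}-b_0=\frac{p_i+p_j-p_k}{2(1-\gamma)},\qquad b_{ik}-b_0=\frac{p_i+p_k-p_j}{2(1-\gamma)}.$$
Since $p_i\ge p_k$, it follows that $b_{ij}\ge b_0$ and
$$\frac{p_j+p_k}{4(1-\gamma)}\le\frac{2p_i+p_j-p_k}{4(1-\gamma)}=d\le b-b_0=\frac{p_i}{2(1-\gamma)}.\tag{8}$$

Using $\tilde{\mathbb E}\,x_ix_jx_k=0$, we compute
$$
\begin{aligned}
\|c_j+c_k\|^2&=(\gamma-p_i)-(\gamma-p_i)^2/\gamma\le p_i,\\
\|a_j\|^2+\|a_k\|^2&=(1-\gamma)\big(b_{ij}(1-b_{ij})+b_{ik}(1-b_{ik})\big)\le2(1-\gamma)b(1-b),\\
\|a_j-a_k\|^2&=p_j+p_k-(1-\gamma)(b_{ij}-b_{ik})^2\le4(1-\gamma)d.
\end{aligned}
$$

Let $M=b_0/(2(1-\gamma)b^2)$ and $z=1-b_0/b\ge0$. Since $b_0/(1-b_0)=\gamma/(2-3\gamma)$, definition (7) says that $(1-b_0)\Lambda_e=M\Phi_e$. By (8), the three estimates above give
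$$
\begin{aligned}
M\|c_j+c_k\|^2&\le z,\\
M(\|a_j\|^2+\|a_k\|^2)&\le1-b_0-z,\\
\tfrac34M\|a_j-a_k\|^2&\le\frac{3b_0d}{2b^2}\le\tfrac32\min\{d/b_0,\ z\}.
\end{aligned}
$$
Substituting into (2),
$$(1-b_0)\Lambda_e\le(1-b_0)+\min\left\{\frac{3d}{2b_0},\ \frac32z,\ \frac3{11}(1-b_0-z)\right\}.$$
The first entry of the minimum gives $\Lambda_e\le1+\mu d$. The average of the other two, with weights $\frac2{13}$ and $\frac{11}{13}$, equals $\frac3{13}(1-b_0)$. This gives $\Lambda_e\le16/13$. □

### 3.3 Analysis of the rounding

For distinct $i,j\in U$, let
$$N_{ij}=\big|\{j'\in U\setminus\{i\}: b_{ij'}\ge b_{ij}\}\big|.$$
For fixed $i$ and any $R\ge 0$, at most $R$ vertices $j$ satisfy $N_{ij}\le R$. To see this, consider one with the smallest $b_{ij}$.

**Lemma 7.** *Let $1\le D\le n$. Suppose every hyperedge $e=\{i,j,k\}\subseteq U$ with apex $i$ satisfies*
$$(2-3\gamma)\,\Lambda_e\cdot\frac{\ln N_{ij}+\ln N_{ik}}2\le\ln D.\tag{9}$$
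*Then Apex-Round returns a set of expected size at least $n^{-o(1)}|U|/D$.*

*Proof.* Fix $i\in U$. Divide the hyperedges with apex $i$ into classes according to the following data:

- the integers $\lceil\ln N_{ij}\rceil$ and $\lceil\ln N_{ik}\rceil$;
- the integer $\lceil\Phi_e\ln n\rceil$;
- an index $m$ with $\Phi_e=\Phi_m(j,k)$.

Since $\Phi_e=O(1)$, there are $O(\ln^3n)$ classes.

Apply Lemma 3 to one class, with $A$ and $B$ the sets of vertices that occur in it as $j$ and as $k$. For each member $e$ of the class,
$$\ln(4|A||B|)\le\ln(N_{ij}N_{ik})+4,$$
and $\Phi_m\le\Phi_e+1/\ln n$ throughout the class. So the expected maximum of $\zeta\cdot(r_j+r_k)$ over the class is at most
$$\sqrt{2\Phi_e\ln(N_{ij}N_{ik})}+O(1)\le\frac{2\sigma b}{\gamma}\sqrt{2\ln D}+O(1),$$
by (7) and (9). This holds for every member $e$, with its own value of $b$.

The maximum is 1-Lipschitz in $\zeta$. Apply concentration with $u=\ln\ln n$ and take a union bound over the classes. For large $n$, with probability at least $1/2$, every hyperedge with apex $i$ satisfies
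$$\zeta\cdot(r_j+r_k)\le\frac{2\sigma b}{\gamma}\sqrt{2\ln D}+2\ln\ln n.\tag{10}$$
This event is independent of the selection of $i$, because all the $r_j$ are orthogonal to $[x_i-\gamma]$.

If $i$ and $j$ are both selected, then (6) gives $\zeta\cdot r_j\ge\sigma(tb_{ij}/\gamma-1)$. Thus a fully selected hyperedge with apex $i$ has
$$\zeta\cdot(r_j+r_k)\ge\frac{2\sigma b}{\gamma}\,t-1.$$
Since $b\ge b_0\ge\gamma/2$ and $t=\sqrt{2\ln D}+(\ln n)^{1/4}$, this contradicts (10) for large $n$. Hence $i$ is returned with probability at least
$$\frac{1}{2\sqrt{2\pi}}\exp\left(-\frac{(t+1)^2}2\right)=\frac1D\exp\big(-O(\ln^{3/4}n)\big).\qquad\square$$

The output has at most $n$ vertices. So polynomially many repetitions find a set of at least half the expected size with high probability, whenever that expectation is at least 1.

### 3.4 Conditioning, and the proof of Theorem 4

The function $f$ was chosen to satisfy the following inequality, which is proved in Appendix A.

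**Lemma 8.** *In the setting of Section 3.2, if $3/7<\gamma<2/3$, then*
$$(2-3\gamma)\,\Lambda_e\cdot\frac{F(\max\{b_{ij},\gamma\})+F(\max\{b_{ik},\gamma\})}2\le F(\gamma)-1.$$

*Proof of Theorem 4.* Let $C$ be a Lipschitz constant for $F$ on $[(\gamma+3/7)/2,\,1]$. Set
$$\delta=\min\left\{\frac{\gamma-3/7}2,\ \frac{\varepsilon}{2(7+C)}\right\},\qquad\gamma_0=\gamma-\delta,\qquad s=(\delta n)^{f(\gamma_0)},\qquad\ell=2+\lceil1/\delta\rceil.$$
The *grid* consists of those numbers $\gamma_0,\gamma_0+\delta,\gamma_0+2\delta,\dots$ that are less than $2/3$. We run the following algorithm.

> **Condition-and-Round**$(H)$
>
> 1. Find a level-$\ell$ solution of value at least $\gamma n$. Let $U$ consist of $\lceil\delta n\rceil$ vertices with marginal at least $\gamma_0$. Set $\theta=\gamma_0$, and thin the marginals on $U$ to $\theta$.
> 2. Look for $i\in U$ and a grid point $\theta'>\theta$ such that at least $s^{F(\theta')}$ vertices $j\in U$ have $b_{ij}\ge\theta'$. If they exist, condition on $x_i=0$ and replace $U$ by $\lceil s^{F(\theta')}\rceil$ such vertices. Set $\theta=\theta'$, thin the marginals to $\theta$, and repeat this step.
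> 3. Run Apex-Round repeatedly with $D=s^{F(\theta)-1+C\delta}$, and return the largest set found.

The algorithm conditions at most $1/\delta$ times, so at least two levels remain in step 3. At that point $|U|=\lceil s^{F(\theta)}\rceil$ and all marginals equal $\theta$.

Take distinct $i,j\in U$, and let $\theta'$ be the largest grid point not exceeding $\max\{b_{ij},\theta\}$. If $\theta'=\theta$, then $N_{ij}\le|U|-1\le s^{F(\theta')}$. If $\theta'>\theta$, then $N_{ij}<s^{F(\theta')}$ because step 2 has stopped. Since $F$ is constant above $2/3$, in both cases
$$\ln N_{ij}\le\big(F(\max\{b_{ij},\theta\})+C\delta\big)\ln s.$$
Also $(2-3\theta)\Lambda_e\le\frac57\cdot\frac{16}{13}<1$. Lemma 8, applied at marginal $\theta$, now shows that (9) holds for our choice of $D$. Moreover $1\le D\le s^{F(\gamma_0)}\le n$.

By Lemma 7, with high probability the algorithm finds an independent set of size at least
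$$n^{-o(1)}|U|/D\ge n^{-o(1)}s^{1-C\delta}\ge n^{f(\gamma)-(7+C)\delta-o(1)},$$
where we used that $f$ is 7-Lipschitz and at most 1. This is $\Omega(n^{f(\gamma)-\varepsilon})$. □

## 4 The second level, and the limits of the hierarchy

Without conditioning, our rounding needs one level fewer than [5].

**Theorem 9.** *Fix $\gamma\in(0,2/3)$, and let $H$ be an $n$-vertex 3-uniform hypergraph with a level-2 solution of value at least $\gamma n$. In randomized polynomial time one can find*

1. *an independent set of size $\Omega(n^{(48\gamma-19)/13-\varepsilon})$ for any fixed $\varepsilon>0$, if $\gamma>19/48$;*
2. *an independent set of size $\Omega(n^{\gamma^6/1728})$.*

*Proof.* For part 1, take a small $\delta>0$, keep the at least $\delta n$ vertices with marginal at least $\theta=\gamma-\delta$, and thin. By Lemma 6 and $N_{ij}\le n$, condition (9) holds with $D=n^{16(2-3\theta)/13}$. Now apply Lemma 7.

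For part 2 we pass to successively tighter clusters of vectors, in the spirit of [6]. Put
$$\theta=\gamma/2,\qquad\tau=\theta^3/3,\qquad s=(\theta n)^{\tau^2/3}.$$
Start with $W=\{i:y_i\ge\theta\}$, which has at least $\theta n$ vertices.

Consider the smallest ball containing the vectors $[x_i]$, $i\in W$, and let $R\le1$ be its radius. Its center is $[Z]$ for some convex combination $Z$ of the variables $x_i$, $i\in W$. Since $x_i(Z-\theta)^2=(x_i(Z-\theta))^2$, we have $\tilde{\mathbb E}(Z+2\theta)(Z-\theta)^2\ge0$. Hence
$$\tilde{\mathbb E}Z^3\ge3\theta^2\,\tilde{\mathbb E}Z-2\theta^3\ge3\tau.$$
For a hyperedge $\{i,j,k\}\subseteq W$, it follows that
$$[x_ix_j]\cdot[x_k-Z]+[x_iZ]\cdot[x_j-Z]+[Z^2]\cdot[x_i-Z]=-\tilde{\mathbb E}Z^3\le-3\tau.\tag{11}$$

For each vector $h$ of the form $[x_ix_j]$, $[x_iZ]$ or $[Z^2]$, with $i,j\in W$, let
$$W_h=\{k\in W:h\cdot[x_k-Z]\le-\tau\}.$$
Each such $h$ is a convex combination of vectors $[x_S]$, so $\|h\|\le1$. Therefore $\|[x_k-Z]+\tau h\|^2\le R^2-\tau^2$ for all $k\in W_h$.

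If some $W_h$ has more than $|W|/s^2$ vertices, replace $W$ by it and repeat. Each replacement lowers the squared radius by at least $\tau^2$, so there are at most $\tau^{-2}$ replacements. At the end, $|W|\ge\theta n\,s^{-2/\tau^2}\ge s$.

For every hyperedge in the final set $W$, one of the three terms in (11) is at most $-\tau$. So $W$ contains at most $3|W|^3/s^2$ hyperedges. Keep each vertex of $W$ independently with probability $s/(3|W|)$, and delete one vertex from each surviving hyperedge. The expected size of the resulting independent set is at least $s/3-s/9$. Finally, $\tau^2/3=\gamma^6/1728$. □

We close by bounding the room for improvement in Theorem 4 at $\gamma=1/2$. The bound is a direct consequence of the work of Grigoriev [8] and Schoenebeck [15], which we use in the form of [10, Theorem 1.2]. With high probability, a random 3SAT formula with $t$ variables and $\Delta t$ clauses has a sum-of-squares pseudo-expectation of degree $\tilde\Omega(t/\Delta^2)$ under which every clause is violated with pseudo-probability zero.

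**Proposition 10.** *For each $\varepsilon\in(0,1/4)$ and every sufficiently large even $n$, some $n$-vertex 3-uniform hypergraph has a level-$\lfloor n^{\varepsilon}\rfloor$ solution of value $n/2$ and no independent set larger than $n^{3/4+\varepsilon}$.*

*Proof.* Take a random formula with $t=n/2$ variables and $\lceil t^{3/2-\varepsilon}\rceil$ clauses. Let the vertices be the $n$ literals and the hyperedges be the clauses. Substitute for each vertex variable the indicator that its literal is false. These indicators sum to $n/2$. The pseudo-expectation has degree $\tilde\Omega(t^{2\varepsilon})$ and vanishes on the monomial of each hyperedge. By Cauchy–Schwarz it also vanishes on the multiples of that monomial of degree at most $2n^{\varepsilon}$. This gives the required solution.

A fixed set of $a=\lceil t^{3/4+\varepsilon}\rceil$ literals contains a random clause with probability at least $(a/4t)^3$. So the probability that some such set is independent is at most $n^a\exp(-a\,t^{\varepsilon}/64)=o(1)$. □

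## References

[1] A. Asadi, E. Abbe, and S. Verdú. *Chaining mutual information and tightening generalization bounds.* In Proceedings of NeurIPS, 2018.

[2] N. Bansal, N. Huang, and E. Lee. *Improved SDP-based algorithm for coloring 3-colorable graphs.* arXiv:2602.05904, 2026.

[3] B. Barak, P. Raghavendra, and D. Steurer. *Rounding semidefinite programming hierarchies via global correlation.* In Proceedings of 52nd IEEE FOCS, 2011.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[5] E. Chlamtac. *Approximation algorithms using hierarchies of semidefinite programming relaxations.* In Proceedings of 48th IEEE FOCS, 2007.

[6] E. Chlamtac and G. Singh. *Improved approximation guarantees through higher levels of SDP hierarchies.* In Proceedings of APPROX, 2008.

[7] K. Deguchi, K. Kawarabayashi, H. Yoneda, and M. Yoneda. *An $O(n^{0.1537})$-coloring algorithm for 3-colorable graphs.* arXiv:2610.35859, 2026.

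[8] D. Grigoriev. *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity.* Theoretical Computer Science, 259:613–622, 2001.

[9] D. Karger, R. Motwani, and M. Sudan. *Approximate graph coloring by semidefinite programming.* Journal of the ACM, 45(2):246–265, 1998.

[10] P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. *Sum of squares lower bounds for refuting any CSP.* In Proceedings of 49th ACM STOC, 2017. arXiv:1701.04521.

[11] M. Krivelevich, R. Nathaniel, and B. Sudakov. *Approximating coloring and maximum independent sets in 3-uniform hypergraphs.* Journal of Algorithms, 41(1):99–113, 2001.

[12] J. B. Lasserre. *An explicit exact SDP relaxation for nonlinear 0-1 programs.* In Proceedings of IPCO, LNCS 2081, pp. 293–303, 2001.

[13] S. Lovett. *Approximating independent sets using additive combinatorics.* arXiv:2610.25047, 2026.

[14] D. Russo and J. Zou. *Controlling bias in adaptive data analysis using information theory.* In Proceedings of AISTATS, 2016.

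[15] G. Schoenebeck. *Linear level Lasserre lower bounds for certain k-CSPs.* In Proceedings of 49th IEEE FOCS, 2008.

[16] A. Xu and M. Raginsky. *Information-theoretic analysis of generalization capability of learning algorithms.* In Proceedings of NeurIPS, 2017.

## A Proof of Lemma 8

Put
$$g=\frac{F(\gamma)-1}{2-3\gamma},\qquad f_-=f(\max\{b_{ij},\gamma\}),\qquad f_+=f(\max\{b_{ik},\gamma\}).$$
Then $f(\gamma)\le f_-\le f_+$, and we must prove
$$\Lambda_e\le g\cdot\frac{2f_-f_+}{f_-+f_+}.\tag{12}$$

We first record the parameters in the two ranges of $\gamma$.

If $\gamma=\frac12-\xi$ with $0<\xi<\frac1{14}$, then
$$g\,f(\gamma)=\frac{1+14\xi}{1+6\xi},\qquad \mu=\frac{6(1+2\xi)^2}{(1-2\xi)(1+6\xi)},\qquad d_0:=\gamma-b_0=\frac{\xi(1-2\xi)}{1+2\xi}.\tag{13}$$

If $\gamma\ge\frac12$, then $b_0\ge\gamma$ and $g=\max\{1/(3\gamma-1),\,5/4\}$. Write $b_0=\frac12+\beta$. When $\beta\le\frac16$, that is, when $\gamma\le\frac47$, we have
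$$g=\frac{2(1+\beta)}{1+4\beta},\qquad\mu=\frac6{1-4\beta^2}.\tag{14}$$

In both ranges $g\,f(\gamma)\ge1$. If $f_+\ge3f_-$, the right side of (12) is at least $\frac32gf_-\ge\frac32$, and Lemma 6 finishes the proof. So assume $f_+\le3f_-$. Then $(f_+-f_-)(3f_--f_+)\ge0$, which rearranges to
$$\frac{2f_-f_+}{f_-+f_+}\ge\frac{3f_-+f_+}4=:\bar f.$$

**Case 1: $b_{ik}\le3/5$.** By Lemma 6 it suffices to show $1+\mu d\le g\bar f$.

Suppose first that $\gamma\ge\frac12$. Then $0\le\beta,d\le\frac1{10}$. Both $b_{ij}$ and $b_{ik}$ lie in $[\frac12,\frac35]$, so $\bar f=(1+6\beta+6d)/2$. In this range $(1+4\beta)/(1-4\beta^2)\le1+5\beta$. Hence, by (14),
$$
\begin{aligned}
(1+4\beta)(g\bar f-1-\mu d)&\ge(1+\beta)(1+6\beta+6d)-(1+4\beta)-6(1+5\beta)d\\
&=3\beta+6\beta^2-24\beta d\ \ge\ 0.
\end{aligned}
$$

Suppose next that $\gamma<\frac12$. The slope of $f$ is at least 3 on $[\gamma,\frac35]$. By convexity of the positive part,
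$$\bar f\ge f(\gamma)+3\max\{d-d_0,0\}.$$
So it is enough to check that $1+\mu d_0\le g\,f(\gamma)$ and $\mu\le3g$. By (13),
$$\mu d_0=\frac{6\xi(1+2\xi)}{1+6\xi}\le\frac{8\xi}{1+6\xi}=g\,f(\gamma)-1,\qquad \mu\le\frac{6(1+14\xi)}{(1-14\xi)(1+6\xi)}=3g.$$

**Case 2: $b_{ik}>3/5$.** Here $1/f_+\le5/4$. Since $\Lambda_e\le16/13$, it suffices to show that
$$S:=\frac1{f_-}+\frac1{f_+}\le\frac{13}8\,g.$$

If $\gamma<\frac12$, then $g\ge F(\gamma)\ge2$, and so $S\le g+\frac54\le\frac{13}8g$.

If $\gamma\ge\frac12$, then $f_-\ge f(b_0)$, and there are three ranges of $\beta$.

- For $0\le\beta\le\frac1{10}$, we have $S\le\frac2{1+6\beta}+\frac54=\frac{13+30\beta}{4(1+6\beta)}$. By (14), the claim follows from
$$13(1+\beta)(1+6\beta)-(13+30\beta)(1+4\beta)=\beta(9-42\beta)\ge0.$$
- For $\frac1{10}\le\beta\le\frac16$, we have $S\le2F(b_0)=\frac{13-30\beta}4$. By (14), the claim follows from
$$13(1+\beta)-(13-30\beta)(1+4\beta)=\beta(120\beta-9)\ge0.$$
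- For $\beta\ge\frac16$, we have $S=2<\frac{13}8\cdot\frac54\le\frac{13}8g$.

This proves (12) in all cases. □
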